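\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\x}{\mathbf x}
\newcommand{\f}{\mathbf f}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\one}{\mathbf 1}
\newcommand{\nom}{\mathsf{nom}}
\DeclareMathOperator{\dist}{dist}

\title{A microgrid primary control with local random resets for almost sure global convergence at generic feasible set points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A droop-controlled microgrid synchronizes on a periodic orbit whose frequency is not known in advance. Jiang, Lagoa, Huang and Li proposed a local passivity condition intended to make this orbit globally attractive whenever it is unique. We show that, with two or more generators, uniqueness occurs only for a null set of power set points and does not imply global attractivity. We then keep their voltage controller, passivity condition and steady states, and modify only the swing equation: it receives a lead term, and each generator redraws its phase, frequency and two gains at a rate set by its own droop error and operating limits. The network may be any connected network of dynamic lossy lines and lossy shunts, with monotone, angle-invariant, real-analytic loads. For almost every set point, we prove that if some synchronous orbit respects the operating limits, then from every initial state the full-order microgrid converges to such an orbit with probability one, after finitely many resets. The orbit need not be unique, or even locally stable under the original control. No communication, time-scale separation or bound on the losses is assumed. The result is qualitative and gives no estimate of the settling time.
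\end{abstract}

\section{Introduction}

The primary control of an islanded microgrid must bring its distributed energy resources (DERs) to a common frequency using local measurements only. Under droop control, this frequency depends on the load, and the steady state is a circular limit cycle. Whether such a limit cycle exists is a power flow question. The best one can ask of a control with a given droop characteristic is that it reach a limit cycle whenever one exists.

The established global results need considerably more than existence:
\begin{enumerate}
\item[1)] For the swing equation, almost global synchronization is proved in \cite{schiffer} for a lossless, quasi-static network, under conditions on the parameters.
\item[2)] For dispatchable virtual oscillator control, almost global stability is known with line dynamics \cite{gross} and with inner loops \cite{subotic}. These results concern a nominal steady state, and require a uniform $R/L$ ratio, a bound on the loading and separated time scales.
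\item[3)] Non-nominal steady states of that control are treated under parametric conditions, in \cite{he1} for static networks and in \cite{he2} for one grid-connected converter.
\end{enumerate}

The closest work is that of Jiang, Lagoa, Huang and Li \cite{source}, whose full-order model we use. Their main proposition states that if each voltage controller satisfies a local matrix inequality and the microgrid has exactly one circular limit cycle, then its orbit is globally attractive, for any topology and inertia. A related assertion for synchronous machines is made in \cite{jiang25}, while the later paper \cite{jiang26} obtains local orbital stability using a consensus-like angle feedback. We show that the proposition of \cite{source} is false as stated. Its goal, a global guarantee for every network from a local design, can nevertheless be met with probability one, and without uniqueness.

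In this paper, we let each DER restart its swing equation at random for as long as its droop law is violated. Redrawing parameters upon dissatisfaction goes back to Ashby's homeostat \cite{ashby} and underlies regret testing in games \cite{foster}; a deterministic counterpart is the search through controllers in \cite{martensson}. Random or hybrid resets have been used to synchronize oscillators that exchange phases or pulses \cite{hartman,javed,mariano}, or that are all reset together \cite{sarkar}. Our DERs interact only through an unknown nonlinear circuit, which raises three difficulties. A DER might not notice the resets of another. All droop laws might hold while the frequencies differ. Finally, every limit cycle might be unstable for all available gains. We exclude the first possibility always, and the other two at generic set points, using one property of the circuit: contributions of shortest paths between two DERs cannot cancel.

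The contributions are listed below. They assume a connected lossy network, monotone angle-invariant real-analytic loads, and the matrix inequality of \cite{source}.
\begin{itemize}
\item For almost every set point, the existence of a circular limit cycle within the operating limits is necessary and sufficient for the proposed control to converge to one, almost surely and from every initial state (Theorem~\ref{thm}). If one such limit cycle is exponentially stable under the control of \cite{source}, it suffices to reset phases and frequencies, with the inertia unchanged.
\item For almost every set point, each of these limit cycles can be made exponentially stable by two local gains per DER, without altering the droop characteristic (Lemmas~\ref{lem:generic} and~\ref{lem:stab}).
\item With two or more DERs, the number of circular limit cycles is even for almost every set point (Lemma~\ref{lem:generic}). Every two-DER circuit with linear loads has swing parameters that contradict the proposition of \cite{source} (Proposition~\ref{prop:counter}).
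\end{itemize}

Section~\ref{sec:prelim} collects standard tools, and Section~\ref{sec:model} gives the model and the control. Section~\ref{sec:circuit} studies the circuit, and Section~\ref{sec:conv} proves the main result. Design choices, the counterexample and the conclusion follow in Sections~\ref{sec:design}--\ref{sec:concl}.

\textbf{Notation.} We write $j=\sqrt{-1}$ and $\T=\R/2\pi\mathbb Z$. The vector of ones is $\one$, the standard basis vectors are $\mathbf e_k$, and $\mathrm{He}\{\A\}=\frac12(\A+\A^*)$. For a vector $\theta$, the exponential $e^{j\theta}$ is taken entrywise. Derivatives and analyticity on $\C^n$ refer to $\R^{2n}$. A null set is a set of Lebesgue measure zero.

\section{Preliminaries}\label{sec:prelim}

\subsection{Contracting systems with bounded inputs}

Fix a Hermitian $\mathbf S\succ0$, and put $\langle\x,\x'\rangle=\Re\{\x^*\mathbf S\x'\}$ and $\|\x\|^2=\langle\x,\x\rangle$. The following lemma is classical; see \cite{pavlov}.

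\begin{lem}\label{lem:contr}
Let $\mathbf h(t,\x)$ be continuous and locally Lipschitz in $\x$, with $\mathbf h(t,0)=0$ and
\begin{equation}\label{eq:contr}
\langle\x-\x',\mathbf h(t,\x)-\mathbf h(t,\x')\rangle\le-\mu\|\x-\x'\|^2
\end{equation}
for some $\mu>0$. Solutions of $\dot\x=\mathbf h(t,\x)+\uu$ with piecewise continuous inputs $\uu,\uu'$ satisfy, for $t\ge t_0$,
\begin{equation}\label{eq:iss}
\|\x(t)-\x'(t)\|\le e^{-\mu(t-t_0)}\|\x(t_0)-\x'(t_0)\|+\int_{t_0}^te^{-\mu(t-\tau)}\|\uu-\uu'\|\,d\tau .
\end{equation}
For bounded $\uu$, exactly one solution is bounded on $\R$, and its norm is at most $\sup\|\uu\|/\mu$.
\end{lem}

\begin{proof}
Differentiating $\|\x-\x'\|^2$ gives \eqref{eq:iss}. By \eqref{eq:iss}, the solutions with $\x(t_0)=0$ obey the stated bound and converge locally uniformly as $t_0\to-\infty$. Letting $t_0\to-\infty$ in \eqref{eq:iss} also gives uniqueness.
\end{proof}

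\subsection{Flows with random resets}\label{sec:pdmp}

Consider a smooth flow with state $\zeta$, in which each of $g$ units owns a block of coordinates. Unit $i$ has a continuous rate $\lambda_i(\zeta)\ge0$ and a probability distribution $\mathbb Q_i$ on its block. It draws an exponential threshold of mean one and integrates $\lambda_i$ until the threshold is reached. It then \emph{resets}: it replaces its block by a sample from $\mathbb Q_i$ and starts again. All draws are independent.

This is a piecewise deterministic Markov process \cite{davis}. On a compact invariant set, it has finitely many resets in finite time and is strong Markov. Put $\Lambda=\sum_i\lambda_i$. The event that the resets in $[0,T]$ are exactly those of units $i_1,\dots,i_N$, at times $t_1<\dots<t_N$ and with samples $v_1,\dots,v_N$, has the probability element
\begin{equation}\label{eq:density}
\exp\Big(-\int_0^T\Lambda(\zeta(t))\,dt\Big)\prod_{l=1}^N\lambda_{i_l}(\zeta(t_l^-))\,dt_l\,\mathbb Q_{i_l}(dv_l).
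\end{equation}

\section{Model of the microgrid with resetting DER control}\label{sec:model}

Everything before Subsection~\ref{sec:control} is the model of \cite{source}, written in the stationary frame.

\subsection{Lines, shunt capacitors and loads}

There are $g\ge1$ DERs, and DER $i$ is attached to bus $i$. Any number of further buses may be present. With $\mathbf M$ the incidence matrix of the lines, the line currents and bus voltages obey
\begin{equation}\label{eq:net}
\begin{aligned}
L_\ell\dot I_\ell&=-R_\ell I_\ell+(\mathbf M^{\mathsf T}V)_\ell,\\
C_p\dot V_p&=-G_pV_p-\Upsilon_p(V_p)-(\mathbf MI)_p+I_{b,p},
\end{aligned}
\end{equation}
where the DER current $I_{b,p}$ is absent for $p>g$.

\begin{assum}\label{as:net}
The network is connected, and all $L_\ell,R_\ell,C_p,G_p$ are positive.
\end{assum}

\begin{assum}\label{as:load}
Each load $\Upsilon_p:\C\to\C$ is real-analytic, angle-invariant and monotone. The last two properties mean that $\Upsilon_p(e^{j\tau}V)=e^{j\tau}\Upsilon_p(V)$ and $\Re\{(V-V')^*(\Upsilon_p(V)-\Upsilon_p(V'))\}\ge0$.
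\end{assum}

Analyticity is our addition to the load assumptions of \cite{source}. Assumption~\ref{as:load} covers all passive impedances. It also covers an impedance with a smoothed constant-power part, $\Upsilon(V)=c_1V+c_2V/(|V|^2+v_0^2)$, when $\Re c_1\ge|c_2|/v_0^2$.

\subsection{DER generators}

DER $i$ has the electrical state $\x_i=[I_b,V_o,I_t,\beta,\xi]^{\mathsf T}$. Omitting the index $i$ on these entries and on the parameters, its filter and voltage controller are
\begin{equation}\label{eq:der}
\begin{aligned}
L_c\dot I_b&=-R_cI_b+V_o-V_i, & \dot\beta&=V_\nom e^{j\theta_i}-jXI_t-V_o,\\
C_f\dot V_o&=I_t-I_b, & \dot\xi&=j\omega_\nom\xi+K_{iv}\beta,\\
L_f\dot I_t&=-R_fI_t-V_o+\tfrac12V_{dc}\mathbf K\x_i,
\end{aligned}
\end{equation}
with $\mathbf K=[K_1,\dots,K_5]\in\C^{1\times5}$ and positive physical constants. We abbreviate this as $\dot\x_i=\A_i\x_i-L_c^{-1}V_i\mathbf e_1+V_\nom e^{j\theta_i}\mathbf e_4$.

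\begin{assum}\label{as:lmi}
For each DER there is a Hermitian $\mathbf S_i=\mathrm{diag}(L_c,\mathbf S_i')\succ0$ with $\mathrm{He}\{\mathbf S_i\A_i\}\prec0$.
\end{assum}

This is the design condition of \cite{source} in current and voltage coordinates; in the notation there, $\mathbf S_i=\check{\mathbf Q}^{-1}\check{\mathbf P}$.

Given the damping $D_i>0$ and the power set point $P_{\nom,i}$, define
\[
m_i=\frac1{D_i\omega_\nom},\qquad w_i=\omega_\nom+m_iP_{\nom,i},\qquad y_i=m_iV_\nom\Re\{I_{t,i}e^{-j\theta_i}\}.
\]
The \emph{droop error} is $r_i=w_i-\omega_i-y_i$. We call $w\in\R^g$ the set point, since it is an invertible affine function of the power set points. The swing equation of \cite{source} reads
\begin{equation}\label{eq:swing}
\dot\theta_i=\omega_i,\qquad\dot\omega_i=(D_i/J_i)\,r_i .
\end{equation}

Let $\x\in\C^n$ collect all states of \eqref{eq:net} and \eqref{eq:der}. These equations form the \emph{circuit}
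\begin{equation}\label{eq:circuit}
\dot\x=\f(\x)+\B e^{j\theta},\qquad\f(\x)=\A\x-\mathbf n(\x),
\end{equation}
where the load term $\mathbf n$ acts on each coordinate separately. By angle invariance, $\f(e^{j\tau}\x)=e^{j\tau}\f(\x)$ and $\f(0)=0$.

\begin{defn}
A \emph{circular limit cycle} is a solution of \eqref{eq:swing}--\eqref{eq:circuit} of the form $\x=e^{j\bar\omega t}\bar\x$, $\theta=\bar\theta+\bar\omega t\one$, $\omega=\bar\omega\one$. Solutions with the same orbit are identified.
\end{defn}

\subsection{Proposed swing equation with resets}\label{sec:control}

Choose a frequency band $\mathcal B=[\omega_-,\omega_+]$ with $\omega_-<\omega_+$, and nonempty closed sets $\mathcal C_i\subset\R^2$ of permitted values of $(|I_{t,i}|,|V_{o,i}|)$. The band may be arbitrarily wide, and $\mathcal C_i=\R^2$ is allowed. A circular limit cycle is \emph{admissible} if it respects these limits.

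We replace \eqref{eq:swing} by
\begin{equation}\label{eq:law}
\dot\theta_i=\omega_i+b_ir_i,\qquad\dot\omega_i=a_i\chi(\omega_i)\,r_i .
\end{equation}
The gain $\kappa_i=(a_i,b_i)$ is constant between resets and lies in a compact set $\mathcal G_i\subset\R^2$. The cutoff $\chi\ge0$ is smooth, compactly supported and equal to one on $\mathcal B$. If $a_i\ge0$ throughout every $\mathcal G_i$, we also allow $\chi\equiv1$.

DER $i$ resets $(\theta_i,\omega_i,\kappa_i)$ as in Subsection~\ref{sec:pdmp}, at the rate
\begin{equation}\label{eq:rate}
\lambda_i=\phi\Big(|r_i|+\dist\big((\omega_i,|I_{t,i}|,|V_{o,i}|),\,\mathcal B\times\mathcal C_i\big)\Big).
\end{equation}
Here $\phi$ is any locally Lipschitz function on $[0,\infty)$ that vanishes at zero and is positive elsewhere. Under $\mathbb Q_i$, the pair $(\theta_i,\omega_i)$ is uniform on $\T\times\mathcal B$, and $\kappa_i$ is drawn independently from a distribution with support $\mathcal G_i$. The full state is $\zeta=(\x,\theta,\omega,\kappa)$, with $\kappa\in\mathcal G=\prod_i\mathcal G_i$.

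The control uses local quantities only and preserves the angle symmetry. Currents, voltages and the modulation index $\mathbf K\x_i$ are continuous across resets. Since $r=0$ on a circular limit cycle, each admissible one remains a solution for all gains and triggers no reset. With $\mathcal G_i=\{(D_i/J_i,0)\}$ and $\chi\equiv1$, the dynamics between resets are exactly those of \cite{source}.

\section{Steady response of the circuit}\label{sec:circuit}

Assumptions~\ref{as:net}--\ref{as:lmi} are in force from now on.

\subsection{Energy balance and steady response}

Take $\mathbf S=\mathrm{diag}(\mathbf S_1,\dots,\mathbf S_g,(L_\ell),(C_p))$. As in \cite{source}, the port terms cancel in the energy balance. Marking differences between $\x$ and $\x'$ by hats, we get
\[
\langle\hat\x,\f(\x)-\f(\x')\rangle=\sum_i\hat\x_i^*\mathrm{He}\{\mathbf S_i\A_i\}\hat\x_i-\sum_\ell R_\ell|\hat I_\ell|^2-\sum_p\big(G_p|\hat V_p|^2+\Re\{\hat V_p^*\hat\Upsilon_p\}\big).
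\]
Thus $\f$ satisfies \eqref{eq:contr}. Since $\langle\x,j\x\rangle=0$, so do $\f(\x)-js\x$ and its linearization along any curve, with the same $\mu$ for all $s\in\R$.

For $\omega,\theta\in\R^g$, let $\Pi(\omega,\theta)$ be the value at $t=0$ of the bounded solution of \eqref{eq:circuit} driven by the phases $\theta+\omega t$. Its value at time $t$ is then $\Pi(\omega,\theta+\omega t)$. Let $Y(\omega,\theta)\in\R^g$ be the vector $y$ evaluated at $(\Pi(\omega,\theta),\theta)$.

\begin{lem}\label{lem:Y}
The map $Y$ is bounded and Lipschitz, and $Y(\omega,\theta+\tau\one)=Y(\omega,\theta)$. For each fixed $\nu\in\R^g$, the map $(s,\theta)\mapsto Y(s\one+\nu,\theta)$ is analytic on $\R\times\R^g$.
\end{lem}

\begin{proof}
The inputs for $(\omega,\theta)$ and $(\omega',\theta')$ differ by at most a constant times $|\theta-\theta'|+|t||\omega-\omega'|$. Hence the first claims follow from Lemma~\ref{lem:contr} and the symmetry of $\f$.

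Next, $\Pi(s\one+\nu,\theta)=\tilde\x(0)$, where $\tilde\x=e^{-jst}\x$ is the bounded solution of
\begin{equation}\label{eq:rot}
\dot{\tilde\x}-\f(\tilde\x)+js\tilde\x-\B e^{j(\theta+\nu t)}=0 .
\end{equation}
Let $C_b$ be the Banach space of bounded continuous functions $\R\to\C^n$, and let $C_b^1$ consist of those with derivative in $C_b$. The Taylor series of $\f$ have uniform radii and bounds on compact sets, so the left side of \eqref{eq:rot} is an analytic map $C_b^1\times\R\times\R^g\to C_b$. Its derivative in $\tilde\x$ is invertible, by Lemma~\ref{lem:contr} applied to the linearization. The analytic implicit function theorem and the uniqueness of $\tilde\x$ complete the proof.
\end{proof}

Put $\delta_i=\theta_i-\theta_g$ for $i<g$. The circular limit cycles correspond one to one to the solutions $(\delta,s)\in\T^{g-1}\times\R$ of the power flow equation
\begin{equation}\label{eq:Phi}
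\Phi(\delta,s):=s\one+Y\big(s\one,(\delta,0)\big)=w .
\end{equation}
We denote by $\Delta_1,\dots,\Delta_g$ the leading principal minors of the Jacobian of $\Phi$ in the variables $(\delta_1,\dots,\delta_{g-1},s)$, and put $\Delta_0=1$.

\subsection{Shortest paths between DERs}

Let $\Gamma$ be the directed graph on the coordinates of $\x$ with an arc $q\to q'$ of weight $\A_{q'q}$ whenever $q\ne q'$ and $\A_{q'q}\ne0$. For $i\ne k$, let $d_{ik}$ be the distance in $\Gamma$ from $\beta_k$ to $I_{t,i}$. Let $c_{ik}$ be the sum, over all shortest paths, of the products of their weights. Let $n_{ik}=n_{ki}$ be the least number of lines on a route between buses $i$ and $k$.

\begin{lem}\label{lem:path}
There are integers $\rho_i,\sigma_k$ such that $d_{ik}=2n_{ik}+\rho_i+\sigma_k$ for all $i\neq k$. Moreover, $c_{ik}\ne0$.
\end{lem}

\begin{proof}
Each $\A_i$ is Hurwitz. Hence $K_5K_{iv}\ne0$, for otherwise $j\omega_\nom$ would be an eigenvalue. A DER is joined to the rest of $\Gamma$ only through its bus voltage. A shortest path therefore has three parts: from $\beta_k$ to $V_k$, from $V_k$ to $V_i$ through the lines, and from $V_i$ to $I_{t,i}$.

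The first part is unique. It is $\beta\to I_t\to V_o\to I_b\to V_k$, with $\xi$ inserted after $\beta$ if $K_4=0$. Call its length $\sigma_k$. The third part is also unique. It follows the chain $V_i\to I_b\to V_o\to\beta\to\xi$ up to the first vertex with an arc to $I_t$, and takes that arc. Such a vertex exists because $K_5\ne0$. Call this length $\rho_i$.

In the second part, crossing line $\ell$ into bus $p$ takes two arcs. By \eqref{eq:net}, their weights have the product $1/(L_\ell C_p)$ for either orientation of the line. So all shortest routes have length $2n_{ik}$ and contribute positive numbers.
\end{proof}

We will use the following consequence twice. Consider a product of $l$ operators, each equal to $\A$ plus a real-linear operator that acts on every coordinate separately. Its entry from $\beta_k$ to $I_{t,i}$ vanishes if $l<d_{ik}$, and is multiplication by $c_{ik}$ if $l=d_{ik}$. Indeed, a walk of length $d_{ik}$ must advance along an arc at every step.

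\begin{lem}\label{lem:hf}
For $i\ne k$ there is $\gamma_{ik}\in\C\setminus\{0\}$ such that, for fixed $\nu,\theta$ and $s\to\infty$,
\begin{equation}\label{eq:hf}
s^{d_{ik}+1}\,\partial_{\theta_k}Y_i(s\one+\nu,\theta)\longrightarrow\Re\{\gamma_{ik}e^{j(\theta_k-\theta_i)}\}.
\end{equation}
\end{lem}

\begin{proof}
Let $\tilde\x$ be the bounded solution of \eqref{eq:rot}, and put $\mathbf F(t)=D\f(\tilde\x(t))$. By Lemma~\ref{lem:contr}, $\tilde\x$ is bounded uniformly in $s$. Its $l$-th time derivative, $l\ge1$, is a bounded solution of an equation
\begin{equation}\label{eq:var}
\dot\vv=(\mathbf F(t)-js)\vv+\uu,
\end{equation}
in which $\uu$ is built from lower derivatives of $\tilde\x$ and from the input, and has no factor $s$. By induction and Lemma~\ref{lem:contr}, every time derivative of $\tilde\x$, and hence of $\mathbf F$, is bounded uniformly in $s$.

Now $\vv=\partial_{\theta_k}\tilde\x$ is the bounded solution of \eqref{eq:var} with $\uu=jV_\nom e^{j(\theta_k+\nu_kt)}\mathbf e_{\beta_k}$. With $\mathcal D=-j(\mathbf F-d/dt)$, this equation is $(\mathcal D-s)\vv=j\uu$. Write $d=d_{ik}$ and set
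\[
\vv_0=\sum_{l=0}^{d+1}s^{-l-1}\mathcal D^l(-j\uu).
\]
The sum telescopes to $(\mathcal D-s)\vv_0=j\uu+s^{-d-2}\mathcal D^{d+2}(-j\uu)$. Lemma~\ref{lem:contr} thus gives $\vv-\vv_0=O(s^{-d-2})$. Since $\mathcal D$ is $-j\A$ plus a coordinatewise operator, the $I_{t,i}$ entry of $\vv(0)$ is
\[
s^{-d-1}(-j)^dc_{ik}V_\nom e^{j\theta_k}+O(s^{-d-2}).
\]
This proves \eqref{eq:hf} with $\gamma_{ik}=m_iV_\nom^2(-j)^dc_{ik}$.
\end{proof}

\subsection{Generic set points}

\begin{lem}\label{lem:generic}
There is a null set $\mathcal N\subset\R^g$, depending only on the circuit and on $m_1,\dots,m_g$, such that the following hold for $w\notin\mathcal N$.
\begin{enumerate}
\item[(a)] There are finitely many circular limit cycles, and $\Delta_1\cdots\Delta_g\ne0$ at each. If $g\ge2$, their number is even.
\item[(b)] If $\omega+Y(\omega,\theta+\omega t)=w$ for all $t\in\R$, then $\omega_1=\dots=\omega_g$.
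\end{enumerate}
\end{lem}

\begin{proof}
We use two standard facts. An analytic function on a connected manifold is either identically zero or has a null zero set. A Lipschitz map between manifolds of equal dimension sends null sets to null sets.

(a) Fix $1\le l<g$. We first show that $\Delta_l\not\equiv0$. The matrix $\partial_\theta Y(s\one,\theta)$ has zero row sums and is invariant under $\theta\mapsto\theta+\tau\one$. The all-minors matrix-tree theorem \cite{chaiken} expresses its leading minor as
\begin{equation}\label{eq:tree}
\Delta_l=\sum_\pi\prod_{i=1}^l\big(-\partial_{\theta_{\pi(i)}}Y_i\big),
\end{equation}
where $\pi$ ranges over the maps $\{1,\dots,l\}\to\{1,\dots,g\}$ without cycles or fixed points. Merge the vertices $l+1,\dots,g$ of the complete graph on $\{1,\dots,g\}$, keeping parallel edges. Through their edge sets $\{i,\pi(i)\}$, the maps $\pi$ correspond bijectively to the spanning trees of this multigraph.

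Give the edge $\{i,k\}$ the symmetric length $\hat d_{ik}=2n_{ik}+\sigma_i+\sigma_k$. By Lemma~\ref{lem:path},
\[
\sum_{i\le l}(d_{i\pi(i)}+1)=\sum_{i\le l}\hat d_{i\pi(i)}+\sum_{i\le l}(\rho_i-\sigma_i+1),
\]
and the last sum does not depend on $\pi$. So by Lemma~\ref{lem:hf}, a suitable power of $s$ times $(-1)^l\Delta_l$ tends, as $s\to\infty$, to the trigonometric polynomial
\[
\Psi(\theta)=\sum_{\pi\text{ of least length}}\ \prod_{i\le l}\Re\{\gamma_{i\pi(i)}e^{j(\theta_{\pi(i)}-\theta_i)}\}.
\]

Put $u_i=2^i$, so that the numbers $|u_i-u_k|$ are distinct for distinct edges. For small $\epsilon>0$, the lengths $\hat d_{ik}-\epsilon|u_i-u_k|$ are distinct, and therefore have a unique minimum spanning tree. Hence exactly one $\pi$ occurring in $\Psi$ maximizes $\sum_i|u_i-u_{\pi(i)}|$. Extend $\Psi$ to an entire function of $\theta$ and evaluate it at $\theta=j\tau u$ with $\tau\to\infty$. The factor belonging to $(i,k)$ has modulus asymptotic to $\frac12|\gamma_{ik}|e^{\tau|u_i-u_k|}$, so this one $\pi$ dominates the sum. Thus $\Psi\not\equiv0$, and $\Delta_l\not\equiv0$.

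It follows that $\Phi(\{\Delta_l=0\})$ is null for $l<g$. For $l=g$ it is null by Sard's theorem. Include these sets in $\mathcal N$. Since $Y$ is bounded, $\Phi$ is proper, so a regular value has finitely many preimages. If $g\ge2$, then $\Phi_1-\Phi_2$ is bounded and $\Phi$ is not onto. Its degree modulo two is then zero, so the number of preimages is even.

(b) Let $W\subset\R^g$ be a subspace spanned by rational vectors, with $\one\in W$ and $\dim W\ge2$. Consider the closed set
\[
Z_W=\{(\omega,\theta)\in W\times\R^g: Y(\omega,\cdot)\text{ is constant on }\theta+W\}.
\]
Write $\omega=s\one+\nu$ with $\nu\in W$ and $\nu_1=0$. On $Z_W$,
\[
\sum_{k\ge2}\nu_k\,\partial_{\theta_k}Y_1(s\one+\nu,\theta)=0 .
\]
For fixed $\nu\ne0$, the left side is analytic in $(s,\theta)$. It is not identically zero, by Lemma~\ref{lem:hf} and the linear independence of the functions $\Re\{\gamma_{1k}e^{j(\theta_k-\theta_1)}\}$, $k\ge2$. By Fubini's theorem, $Z_W$ is null in $W\times\R^g$.

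The set $Z_W$ is invariant under translating $\theta$ by $W$. Hence its slice $Z_W'=Z_W\cap(W\times W^\perp)$ is null in the $g$-dimensional space $W\times W^\perp$. The image of $Z_W'$ under the Lipschitz map $(\omega,\theta)\mapsto\omega+Y(\omega,\theta)$ is therefore null. Include these countably many images in $\mathcal N$.

Suppose now that $(\omega,\theta)$ satisfies the hypothesis of (b) with $\omega\notin\R\one$. Let $W$ be the smallest rational subspace containing $\one$ and $\omega$. By Kronecker's theorem, the vectors $t\omega+\tau\one$ are dense in $W$ modulo $2\pi\mathbb Z^g$. So $Y(\omega,\cdot)=w-\omega$ on $\theta+W$. Projecting $\theta$ onto $W^\perp$ shows that $w$ lies in the image of $Z_W'$, a contradiction.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

\subsection{Local stabilization}

Between resets, the closed loop is autonomous in the coordinates $(e^{-j\theta_g}\x,\delta,\omega)$. There, a circular limit cycle is an equilibrium whose position does not depend on $\kappa$. We call it \emph{exponentially stable for $\kappa$} if the Jacobian at this equilibrium is Hurwitz. The next proof closes one loop at a time, in the manner of Fisher and Fuller \cite{fisher}.

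\begin{lem}\label{lem:stab}
An admissible circular limit cycle with $\Delta_1\cdots\Delta_g\ne0$ is exponentially stable for some gains $\kappa$ arbitrarily close to zero. If all $\Delta_l>0$, one can take all $a_i>0$ and $b_i\ge0$.
\end{lem}

\begin{proof}
Take $b_g=0$. With $\tilde\x=e^{-j\theta_g}\x$, the equations are
\[
\dot{\tilde\x}=\f(\tilde\x)-j\omega_g\tilde\x+\B e^{j(\delta,0)},\qquad
\dot\delta_i=\omega_i-\omega_g+b_ir_i,\qquad
\dot\omega_i=a_i\chi(\omega_i)r_i .
\]
Linearize at the equilibrium, where $r=0$ and $\chi=1$, and let the same letters denote deviations. For $0\le l<g$, let $\Sigma_l$ be the subsystem with states $\tilde\x$ and $(\delta_i,\omega_i)_{i\le l}$, and with inputs $\delta_{l+1},\dots,\delta_{g-1},\omega_g$. By contraction, $\Sigma_0$ is Hurwitz.

Let $1\le l<g$, and suppose that $\Sigma_{l-1}$ is Hurwitz with $a_1,\dots,a_{l-1}\ne0$. Let $h(z)$ be its transfer function from $\delta_l$ to $y_l$. In a steady state with the other inputs zero, $r_i=\omega_i=0$, and so $y_i=0$, for $i<l$. Also $y=\partial_\delta\Phi\,\delta$. Hence $h(0)$ is the Schur complement $\Delta_l/\Delta_{l-1}\ne0$. The characteristic polynomial of $\Sigma_l$ is that of $\Sigma_{l-1}$ multiplied by
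\[
z^2+a_lz+(a_l+b_lz)h(z).
\]
Choose $a_l=\epsilon^2/h(0)$ and $b_l=2\epsilon/h(0)$. As $\epsilon\downarrow0$, two eigenvalues of $\Sigma_l$ tend to zero and the others tend to those of $\Sigma_{l-1}$. After substituting $z=\epsilon z'$ and dividing by $\epsilon^2$, the displayed factor tends to $(z'+1)^2$ locally uniformly. By Rouch\'e's theorem, the two small eigenvalues are $\epsilon(-1+o(1))$. So $\Sigma_l$ is Hurwitz for small $\epsilon$.

Finally, let $h(z)$ be the transfer function of $\Sigma_{g-1}$ from $\omega_g$ to $\omega_g+y_g$. In a steady state, $r_i=0$ and $\omega_i=\omega_g$ for $i<g$. The first $g-1$ entries of the linearization of $\Phi$ then vanish, which gives $h(0)=\Delta_g/\Delta_{g-1}\ne0$. Closing the last loop contributes the factor $z+a_gh(z)$. With $a_g=\epsilon/h(0)$ and a new small $\epsilon$, the same argument shows that the whole linearization is Hurwitz. The claim on signs follows from these choices.
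\end{proof}

\subsection{Propagation of a reset}

A DER with zero droop error may never reset on its own. The next lemma shows that a single reset anywhere can activate every DER.

\begin{lem}\label{lem:wave}
For every state and every $i$, there are a reset value of DER $i$ in $\T\times\mathcal B\times\mathcal G_i$ and a time $t_1>0$ such that, after this reset at time zero and no other, $r_k(t_1)\ne0$ for all $k$.
\end{lem}

\begin{proof}
Fix any $\kappa_i\in\mathcal G_i$. Let $\vartheta$ be the new phase and $\varpi$ the new frequency, with $\varpi$ in the interior of $\mathcal B$. The graph of the variational equation of \eqref{eq:circuit}--\eqref{eq:law} is $\Gamma$ with the vertices $\theta_l,\omega_l$ added. The pair $\{\theta_l,\omega_l\}$ is entered only from $I_{t,l}$. It is left only for $\beta_l$, and from $\{\beta_l,\xi_l\}$ the only exit is back to $I_{t,l}$.

Let $k\ne i$ and $d=d_{ki}$. By the above, the shortest paths from $\theta_i$ to $I_{t,k}$ consist of the arc $\theta_i\to\beta_i$, of weight $jV_\nom e^{j\theta_i(t)}$, followed by a shortest path in $\Gamma$. They have length $d+1$, while $\theta_k$ and $\omega_k$ are at distance at least $d+2$. The Peano--Baker series for the variational equation therefore gives
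\[
\frac{\partial r_k(t)}{\partial\vartheta}=-m_kV_\nom^2\,\Re\{jc_{ki}e^{j(\vartheta-\theta_k(0))}\}\frac{t^{d+1}}{(d+1)!}+O(t^{d+2}).
\]
Since $c_{ki}\ne0$, we can choose $\vartheta$ so that the leading coefficient is nonzero for all $k\ne i$. Also $\partial r_i(t)/\partial\varpi=-1+O(t)$. For a small fixed $t_1>0$, each $r_k(t_1)$ is thus a function of $(\vartheta,\varpi)$ with nonzero gradient near the chosen point. The $g$ zero sets are nowhere dense there, so some nearby point avoids all of them.
\end{proof}

\subsection{Main result}

\begin{thm}\label{thm}
Consider the circuit \eqref{eq:circuit} under the control \eqref{eq:law}--\eqref{eq:rate}. Let Assumptions~\ref{as:net}--\ref{as:lmi} hold, and let $w$ lie outside the null set $\mathcal N$ of Lemma~\ref{lem:generic}. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] an admissible circular limit cycle exists, and each $\mathcal G_i$ contains a neighborhood of the origin;
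\item[(ii)] some admissible circular limit cycle is exponentially stable for some $\kappa\in\mathcal G$.
\end{enumerate}
Then, from every initial state, the total number of resets has a geometrically decaying tail, and with probability one $(\x,\theta,\omega)$ converges to the orbit of one admissible circular limit cycle.

In case (i), if the gain distributions have densities and the initial gains are also drawn independently from them, the convergence is almost surely exponential, with a random rate.
\end{thm}

\begin{proof}
By Lemmas~\ref{lem:generic}(a) and~\ref{lem:stab}, (i) implies (ii). Let $(\bar\x(t),\bar\theta(t),\bar\omega\one)$ be the limit cycle in (ii), with orbit $\mathcal O$ and stabilizing gain $\kappa^\star$.

\emph{Step 1: a compact invariant set.} By \eqref{eq:iss}, the ball $\|\x\|\le R$ is forward invariant for $R\ge\max_\theta\|\B e^{j\theta}\|/\mu$, whatever the phases do. Given $R$, the bounds $|\omega_i|\le R'$ are invariant for large $R'$. For compactly supported $\chi$ this is clear. For $\chi\equiv1$ it follows from $a_i\ge0$ and the boundedness of $y_i$. Hence the initial state and $\mathcal O\times\mathcal G$ lie in a compact set $\mathcal K$ that is invariant under the flow and all resets.

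\emph{Step 2: a trap.} A quadratic Lyapunov function of the linearization at $\kappa^\star$ is a local Lyapunov function for all nearby gains. Without resets, the distance to $\mathcal O$ therefore decays exponentially, uniformly for states near $\mathcal O\times\{\kappa^\star\}$. The function $\Lambda$ is locally Lipschitz and vanishes on $\mathcal O$. So there is an open neighborhood $U$ of $\mathcal O\times\{\kappa^\star\}$ from which the flow satisfies $\int_0^\infty\Lambda\,dt\le1$. From any state in $U$, the probability of no further reset is at least $e^{-1}$.

\emph{Step 3: a schedule that reaches the trap.} Suppose that DER $i$ resets at time zero from $\zeta\in\mathcal K$. Give it the value from Lemma~\ref{lem:wave}. To \emph{align} DER $k$ at time $t$ will mean to reset it to $(\bar\theta_k(t),\bar\omega,\kappa_k^\star)$, which lies in the support of $\mathbb Q_k$. This changes no other droop error. At time $t_1$, align all DERs in turn. Then fix $T>0$ and a step $\eta$ with $T/\eta$ an integer. At each grid time $t_1+l\eta$ in $(t_1,t_1+T)$, align every DER whose droop error is nonzero. Each of these alignments occurs at a positive rate.

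On $\mathcal K$ we have $|r_k|,|\dot r_k|\le C$ for a constant $C$. During the first step after an alignment of DER $k$, we use $|r_k|\le C$. Each later step before its next alignment starts with $r_k=0$, so $|r_k|\le C\eta$ during that step. The integral of $|r_k|$ since the latest alignment is thus at most $C(1+T)\eta$. By \eqref{eq:law},
\[
|\omega_k-\bar\omega|+|\theta_k-\bar\theta_k|\le C_T\eta\quad\text{on }[t_1,t_1+T],
\]
with $C_T$ independent of $\eta$. By \eqref{eq:iss}, $\|\x-\bar\x\|\le2Re^{-\mu T}+C_T'\eta$ at time $t_1+T$. Taking first $T$ large and then $\eta$ small, we obtain a finite schedule that ends in $U$.

\emph{Step 4: finitely many resets.} Keep the order of the resetting DERs and the final time of this schedule fixed. The state just before each reset, and the final state, depend continuously on $\zeta$, on the samples and on the weakly ordered reset times. Under small changes of these data, the final state stays in $U$ and the rates in \eqref{eq:density} stay bounded away from zero. The nearby samples and nearby strictly ordered times form a set of positive measure. Together with Step 2, this yields $N_\zeta$ and $q_\zeta>0$ with the following property: after a reset of DER $i$ from any state near $\zeta$, the probability that at most $N_\zeta$ further resets ever occur is at least $q_\zeta$.

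By compactness, one pair $N$ and $q>0$ serves for all $\zeta\in\mathcal K$ and all $i$. The strong Markov property then gives
\[
\Pr\{\text{more than }l(N+1)\text{ resets occur}\}\le(1-q)^l,\qquad l=1,2,\dots
\]

\emph{Step 5: the limit set.} Almost surely there is a time after which no threshold is reached, so $\int^\infty\Lambda\,dt<\infty$. From that time on, $\Lambda$ is Lipschitz in $t$, and hence $\Lambda\to0$. The positive limit set of the remaining trajectory is nonempty, compact, connected and invariant under the flow, and $\Lambda=0$ on it.

Along a complete solution in this set we have $r=0$. So $\omega$ is constant and $\theta(t)=\theta(0)+\omega t$. Since $\x$ is bounded on $\R$, it equals $\Pi(\omega,\theta(t))$, and therefore $\omega+Y(\omega,\theta(t))=w$. By Lemma~\ref{lem:generic}(b), all frequencies agree, so the solution is a circular limit cycle. It is admissible because $\Lambda=0$. By Lemma~\ref{lem:generic}(a), there are finitely many such orbits, and they are disjoint. The connected limit set is thus one of them.

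\emph{Step 6: exponential convergence.} At each admissible limit cycle, the real Jacobian $\mathbf J(\kappa)$ in the reduced coordinates is affine in $\kappa$. The polynomial $\det(\mathbf J\otimes\mathbf I+\mathbf I\otimes\mathbf J)$ vanishes whenever $\mathbf J$ has an eigenvalue on the imaginary axis. By Lemma~\ref{lem:stab}, it is not identically zero. So for almost every $\kappa$, all admissible limit cycles are hyperbolic equilibria.

Draw the sequence of gains of each DER in advance. The final gain is one of the countably many vectors formed by taking one term from each sequence, and under the additional hypothesis each such vector has a density. The limiting equilibrium is therefore almost surely hyperbolic. By the stable manifold theorem, a solution that converges to it does so exponentially.
\end{proof}

The existence hypothesis in (i) is necessary for the conclusion, so it cannot be weakened. If the limits single out one limit cycle, its orbit attracts every initial state with probability one, which is the almost sure form of the conclusion sought in \cite{source}. The parity obstruction of Lemma~\ref{lem:generic}(a) counts all limit cycles and does not apply to the admissible ones. Case (ii) with $\mathcal G_i=\{(D_i/J_i,0)\}$ covers any prescribed inertias for which an admissible limit cycle is exponentially stable.

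The theorem also has limitations. It says nothing about set points in $\mathcal N$. Analyticity of the loads is needed for our proof of Lemma~\ref{lem:generic}. The constants $N$ and $q$ come from compactness, and the search may be very long when the stabilizing gains form a small set. Measurements are assumed exact; persistent noise would cause occasional resets forever.

\section{Design of the DER control}\label{sec:design}

For case (i), no network data enter the design. Each DER computes $\mathbf K$ from Assumption~\ref{as:lmi}, which is cast as a semidefinite program in \cite{source}. It may then draw $\kappa_i$ uniformly from any box centered at the origin.

Assumption~\ref{as:lmi} is not vacuous. If $K_{iv}\ne0$ and $\omega_\nom XC_f\ne1$, the Hautus test shows that $(V_o,I_t,\beta,\xi)$ is controllable from the modulation index. Choose $\mathbf K$ to make this block Hurwitz, and let $\mathbf S_i'$ solve its Lyapunov inequality. The resistance $R_c$ enters $\mathrm{He}\{\mathbf S_i\A_i\}$ only through the first diagonal entry, $-R_c$. So the assumption holds for large $R_c$. A numerical solution for practical parameters is reported in \cite{source}.

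Negative gains are unnecessary at a conventional operating point. Suppose that an admissible limit cycle has $\partial_{\theta_k}Y_i<0$ for $i\ne k$ and $\partial_s\Phi_i>0$ for all $i$. By \eqref{eq:tree}, all proper principal minors of $\partial_\theta Y$ are positive. Since this matrix has zero row sums, all cofactors in one row are equal, and expanding $\Delta_g$ along its last column gives $\Delta_g>0$. By Lemma~\ref{lem:stab}, case (ii) then holds with $\mathcal G_i=[0,\bar a]\times[0,\bar b]$ for any $\bar a,\bar b>0$.

The function $\phi$ sets how readily a DER resets. Consider a transient that would converge exponentially to an admissible orbit without resets. The probability that it is interrupted is at most $\int_0^\infty\Lambda\,dt$, which can be made arbitrarily small by scaling $\phi$ down. Theorem~\ref{thm} holds for every such scaling.

\section{Two-DER example}\label{sec:example}

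We now show that the deterministic swing equation \eqref{eq:swing} does not have the property asserted in \cite{source}.\footnote{The proof in \cite{source} also uses a solvability assumption for an auxiliary phase, which is presented there as attainable by perturbing the storage function, and thus as no restriction on the microgrid.}

\begin{prop}\label{prop:counter}
Let $g=2$, let Assumptions~\ref{as:net}--\ref{as:lmi} hold, and let all loads be linear. There are $D_1,D_2>0$ and set points for which \eqref{eq:swing}--\eqref{eq:circuit} has exactly one circular limit cycle and the following holds. If $J_i=D_i/\eta$ with $\eta>0$ small enough, then $\inf_{t\ge0}(\omega_1-\omega_2)>0$ for a nonempty open set of initial states.
\end{prop}

\begin{proof}
Absorb the loads into $\A$. Then $\Pi(\omega,\theta)=\sum_k(j\omega_k\mathbf I-\A)^{-1}\B\mathbf e_ke^{j\theta_k}$, and
\[
Y_i(\omega,\theta)=m_i\sum_{k=1}^2\Re\{H_{ik}(\omega_k)e^{j(\theta_k-\theta_i)}\},
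\]
where the $H_{ik}$ are strictly proper rational functions without real poles. By Lemma~\ref{lem:hf}, $H_{12}(s_0)\ne0$ for some $s_0>0$. Choose $\bar m_1,\bar m_2>0$ with
\[
\gamma:=|\bar m_1H_{12}(s_0)^*-\bar m_2H_{21}(s_0)|>0 .
\]
Put $\alpha_i=\bar m_i\Re H_{ii}$, and choose the $D_i$ so that $m_i=\epsilon\bar m_i$ with $\epsilon>0$ small.

\emph{A unique limit cycle.} Impose $w_1+w_2=2s_0$. For each $\delta$, the sum of the two equations \eqref{eq:Phi} has a unique solution $s\in\R$, and $s=s_0+O(\epsilon)$ in $C^2(\T)$. Their difference becomes $w_1-w_2=\epsilon F_\epsilon(\delta)$, where
\[
F_\epsilon(\delta)=\alpha_1(s_0)-\alpha_2(s_0)+\gamma\cos(\delta-\delta_0)+O(\epsilon)\quad\text{in }C^2(\T)
\]
for some $\delta_0$. For small $\epsilon$, this function has exactly one maximizer. Setting $w_1-w_2=\epsilon\max F_\epsilon$ gives exactly one circular limit cycle, and its frequency is positive.

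\emph{Solutions that do not synchronize.} Take $\epsilon$ so small that $\epsilon|\alpha_i'|\le\frac12$ on $\R$, and define $\omega_i^\circ$ by $\omega_i^\circ+\epsilon\alpha_i(\omega_i^\circ)=w_i$. Then $\omega_1^\circ-\omega_2^\circ=\epsilon\gamma+O(\epsilon^2)$. Fix $\epsilon$ so that this difference is positive, and call it $3\varrho$. The estimates below are uniform in time as $\eta\to0$.

Start with $|\omega_i-\omega_i^\circ|<\eta$ and $\|\x-\Pi(\omega,\theta)\|<\eta$. As long as $|\omega_i-\omega_i^\circ|\le\varrho$ for both $i$, we have $\dot\delta=\omega_1-\omega_2\ge\varrho$ and $\dot\omega=O(\eta)$. The error $\hat\x=\x-\Pi$ obeys $\dot{\hat\x}=\A\hat\x-\partial_\omega\Pi\,\dot\omega$, so it stays $O(\eta)$.

The function $Y_i-\epsilon\alpha_i(\omega_i)$ is a sinusoid in $\delta$. Let $\psi_i(\omega,\delta)$ be its antiderivative in $\delta$ with mean zero, and put
\[
v_i=\omega_i-\omega_i^\circ+\frac{\eta\,\psi_i}{\omega_1-\omega_2}.
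\]
The oscillating terms of order $\eta$ cancel in $\dot v_i$, leaving
\[
\dot v_i=\eta\big(w_i-\omega_i-\epsilon\alpha_i(\omega_i)\big)+O(\eta^2)=-\eta\,c_i(t)v_i+O(\eta^2),\qquad\tfrac12\le c_i(t)\le\tfrac32 .
\]
Hence $v_i$ and $\omega_i-\omega_i^\circ$ stay $O(\eta)$. For small $\eta$ the bound $\varrho$ is never reached, so $\omega_1-\omega_2\ge\varrho$ for all $t\ge0$.
\end{proof}

For the fixed $\epsilon$, the second half of the proof uses only $\omega_1^\circ>\omega_2^\circ$. It therefore also applies on an open set of set points with $w_1-w_2$ slightly below $\epsilon\max F_\epsilon$, where limit cycles exist. So excluding a null set of set points does not, without the new control, make existence sufficient for global convergence.

\section{Conclusion}\label{sec:concl}

Shifted passivity of the voltage controllers makes the microgrid circuit contracting, but it does not force the swing equations to synchronize. Local random resets supply the missing step. For connected lossy networks with monotone, angle-invariant, real-analytic loads, and for almost every set point, the proposed control reaches an admissible synchronous orbit almost surely from every initial state, provided only that one exists. The proof rests on the absence of cancellation along shortest paths in the circuit. Bounding the settling time and treating non-analytic loads remain open.

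\begin{thebibliography}{99}

\bibitem{ashby} W.~R. Ashby. \emph{Design for a Brain}. Chapman \& Hall, 1952.

\bibitem{chaiken} S.~Chaiken. A combinatorial proof of the all minors matrix tree theorem. \emph{SIAM J. Algebraic Discrete Methods}, 3:319--329, 1982.

\bibitem{davis} M.~H.~A. Davis. Piecewise-deterministic Markov processes: a general class of non-diffusion stochastic models. \emph{J. Roy. Statist. Soc. B}, 46:353--388, 1984.

\bibitem{fisher} M.~E. Fisher and A.~T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. \emph{Proc. Cambridge Philos. Soc.}, 54:417--425, 1958.

\bibitem{foster} D.~P. Foster and H.~P. Young. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. \emph{Theoretical Economics}, 1:341--367, 2006.

\bibitem{gross} D.~Gro\ss, M.~Colombino, J.-S. Brouillon and F.~D\"orfler. The effect of transmission-line dynamics on grid-forming dispatchable virtual oscillator control. arXiv:1802.08881.

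\bibitem{hartman} M.~Hartman, A.~Subbaraman and A.~R. Teel. Robust global almost sure synchronization on a circle via stochastic hybrid control. In \emph{Control of Cyber-Physical Systems}. Springer, 2013.

\bibitem{he1} X.~He, V.~H\"aberle, I.~Suboti\'c and F.~D\"orfler. Nonlinear stability of complex droop control in converter-based power systems. arXiv:2210.16288.

\bibitem{he2} X.~He, L.~Huang, I.~Suboti\'c, V.~H\"aberle and F.~D\"orfler. Quantitative stability conditions for grid-forming converters with complex droop control. arXiv:2310.09933.

\bibitem{javed} M.~U. Javed, J.~I. Poveda and X.~Chen. Scalable resetting algorithms for synchronization of pulse-coupled oscillators over rooted directed graphs. arXiv:2006.11856.

\bibitem{jiang26} X.~Jiang. Shifted dissipativity and rotor-angle feedback for orbital stability of power networks. arXiv:2604.25738.

\bibitem{source} X.~Jiang, C.~M. Lagoa, D.~Huang and Y.~Li. A reference frame-based microgrid primary control for ensuring global convergence to a periodic orbit. arXiv:2408.00916.

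\bibitem{jiang25} X.~Jiang, C.~M. Lagoa and Y.~Li. Power system electromagnetic transient stability: an analysis based on convergent Hamiltonian. arXiv:2502.09695.

\bibitem{mariano} S.~Mariano, R.~Bertollo, R.~Postoyan and L.~Zaccarian. Hybrid coupling rules for leaderless heterogeneous oscillators: uniform global asymptotic and finite-time synchronization. arXiv:2308.13155.

\bibitem{martensson} B.~M\aa rtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. \emph{Systems \& Control Letters}, 6:87--91, 1985.

\bibitem{pavlov} A.~Pavlov, A.~Pogromsky, N.~van de Wouw and H.~Nijmeijer. Convergent dynamics, a tribute to Boris Pavlovich Demidovich. \emph{Systems \& Control Letters}, 52:257--261, 2004.

\bibitem{sarkar} M.~Sarkar and S.~Gupta. Synchronization in the Kuramoto model in presence of stochastic resetting. arXiv:2203.00339.

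\bibitem{schiffer} J.~Schiffer, D.~Efimov and R.~Ortega. Global synchronization analysis of droop-controlled microgrids---a multivariable cell structure approach. \emph{Automatica}, 109:108550, 2019.

\bibitem{subotic} I.~Suboti\'c, D.~Gro\ss, M.~Colombino and F.~D\"orfler. A Lyapunov framework for nested dynamical systems on multiple time scales with application to converter-based power systems. arXiv:1911.08945.

\end{thebibliography}

\end{document}
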